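# From Static to Dynamic Recoverable Robustness: Stepwise Timetable Recovery on Arbitrary Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic recoverable robustness, a plan must survive $\sigma$ disruptions that are revealed one at a time, with only a limited repair after each. We study timetables on an arbitrary acyclic network with $n$ events. Each activity can be delayed by at most a common amount $\alpha$, no event may take place before its planned time, and each recovery step may change at most $\Delta$ events of the *previous* timetable. A necessary condition for robustness is static: any $k\le\sigma$ delays together must be recoverable by changing $k\Delta$ events.

We prove that this condition is almost sufficient. If a timetable satisfies it, then the timetable stretched by $1+\varepsilon$ can be recovered online with $O(\varepsilon^{-6}\Delta\log^3\sigma\log n)$ changes in every step. The recovery algorithm is deterministic, runs in polynomial time and only postpones events. The stretching cannot be omitted, and a loss of $\Omega(\log\sigma)$ in the limit is unavoidable. As a consequence, one linear program yields a timetable that is robust with the enlarged limit and costs at most $1+\varepsilon$ times the optimum for the limit $\Delta$. The upper bounds also hold when the sum of the changes per step is limited.

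**Key words:** Recoverable robustness, dynamic algorithms, timetabling, delay management, bicriteria approximation.

## 1 Introduction

A timetable can be protected against delays in two ways. Slack times can be added when it is planned, and events can be rescheduled while it is operated. Slack is paid for every day, whereas rescheduling is limited by what dispatchers and passengers can handle at once. *Recoverable robustness*, introduced by Liebchen, Lübbecke, Möhring and Stiller [13], asks for the cheapest plan that can always be repaired within a given limit.

For a single delay and a limit on the number of rescheduled events, this problem is NP-hard, and algorithms are known for special networks such as linear graphs and trees [5, 6, 8]. Cicerone, Di Stefano, Schachtebeck and Schöbel [6, 7] extended the concept to $\sigma$ successive disruptions. They ask for a *pair* of algorithms: one computes the plan, and the other recovers it after each disruption without knowing the later ones.

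The limit on the recovery can be read in two ways. The general model of [6] bounds the distance between the input and the output of the recovery algorithm. We call this limit *stepwise*. The timetabling results of [6] instead compare every recovered timetable with the original one, so that all disruptions share one budget $\Delta$. In that case the uniform slack needed on a linear graph is $\min\{\alpha,\sigma\alpha/(\Delta+1)\}$, which means strict robustness as soon as $\sigma>\Delta$.

This paper is about the stepwise limit. Here the recovery algorithm has real decisions to make. It may have to move events that are not yet late, in order to prepare for delays that may never occur. Robustness is then defined by a game with $\sigma$ rounds. For other problems, such games are known to climb the polynomial hierarchy as the number of rounds grows [10, 11].

We show that, for timetabling, the game is almost decided by a static condition. If any $k\le\sigma$ delays can be recovered within distance $k\Delta$, then a slightly stretched timetable can be recovered online within distance $\Delta$ times a polylogarithmic factor per step. This holds for every acyclic network and every distribution of the slack. It gives a pair of polynomial time algorithms whose cost is within $1+\varepsilon$ of the optimum *on every instance*, at the expense of that factor in the limit. We know of no published guarantee of this kind for stepwise recovery on general networks.

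The closest algorithmic work concerns list labeling [4, 12, 15], where gaps in a sorted array play the role of slack on a linear graph. Rescheduling with few changes has also been studied for jobs with time windows [2]. We borrow four ideas:

- updating data in batches of doubling size [3];
- spreading the work for a batch over later steps [14];
- derandomizing online covering by multiplicative weights [1];
- relaxing bounds on the size of balls to linear constraints [9].

The difficulty in a general network is that slack cannot simply be divided among the batches. A delay that may use only part of the slack can reach arbitrarily many more events. We overcome this by anticipating suitably chosen imaginary delays (Lemma 4) and by moving slack to the places where many events are close together (Lemma 6).

Section 2 gives the model and the main results. Section 3 presents the planning algorithm and the common part of the recovery algorithms. Sections 4 and 5 treat the two limitations of [6], and Section 6 concludes.

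## 2 The model

### 2.1 Timetables and delays

Let $G=(V,A)$ be a directed acyclic graph without parallel arcs, with $n$ *events* and with minimal durations $L_a>0$ for its *activities*. A *timetable* is a function $\pi:V\to\mathbb R^{\ge0}$ whose *slack times* $s_a=\pi_v-\pi_u-L_a$, $a=(u,v)$, are nonnegative. Its cost $f(\pi)$ is one of the two objectives of [6],

$$\sum_{a=(u,v)\in A}\omega_a(\pi_v-\pi_u)\qquad\text{or}\qquad\sum_{u\in V}\omega_u\pi_u,$$

with nonnegative weights. All input data are rational.

A *modification* replaces the minimal duration of one activity $a$ by a value in $[L_a,L_a+\alpha]$. A *disposition timetable* for $\pi$ is a timetable $x\ge\pi$ that respects the modified durations. We consider two distances between timetables:

- **limited-events:** $d(x,x')=|\{v:x_v\ne x'_v\}|$, with an integer limit $\Delta\ge1$;
- **limited-delay:** $d(x,x')=\|x-x'\|_1$, with a limit $\Delta>0$.

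### 2.2 Static and dynamic robustness

**Definition 1.** *A timetable $\pi$ is* statically $(\sigma,\Delta)$-robust *if, after any $k\le\sigma$ modifications, there is a disposition timetable $x$ with $d(x,\pi)\le k\Delta$.*

**Definition 2.** *A timetable $\pi$ is* dynamically $(\sigma,\Delta)$-robust *if there is a recovery algorithm with the following property. It starts from $x^0=\pi$. For each $t\le\sigma$ it answers the $t$-th modification, without knowing the later ones, by a disposition timetable $x^t$ with $d(x^t,x^{t-1})\le\Delta$.*

By the triangle inequality, dynamic robustness implies static robustness. This remains true if the recovery algorithm knows the future. The usual recovery by the critical path method (CPM), which schedules every event as early as possible, does not give a converse.

*Example 1.* Take an activity $(v_1,p)$ with slack $0$ and activities $(p,q_1),\dots,(p,q_{\sigma-1})$ with slack $\alpha$. For limited-events, this timetable is statically $(\sigma,1)$-robust. Delay all activities $(p,q_i)$ and then $(v_1,p)$. CPM changes nothing for $\sigma-1$ steps and then changes $\sigma$ events. A slight stretching of the timetable does not prevent this. A better algorithm postpones $q_i$ as soon as $(p,q_i)$ is delayed, as if $(v_1,p)$ were already late.

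### 2.3 Main results and price of robustness

Let $\sigma\ge2$ and $0<\varepsilon\le1$. Logarithms are binary. Put $\kappa=\log^3\sigma\log n$ for limited-events and $\kappa=\log\sigma\log n$ for limited-delay.

**Theorem 1.** *For either limitation, if $\pi$ is statically $(\sigma,\Delta)$-robust, then $(1+\varepsilon)\pi$ is dynamically $(\sigma,\Delta')$-robust with $\Delta'=O(\varepsilon^{-6}\kappa\Delta)$. The recovery algorithm is deterministic, takes time polynomial in the input size and $1/\varepsilon$ per step, and satisfies $x^t\ge x^{t-1}$ for all $t$.*

**Theorem 2.** *For either limitation, one can compute in polynomial time a timetable $\hat\pi$ that has a recovery algorithm as in Theorem 1, with limit $O(\varepsilon^{-6}\kappa\Delta)$, and satisfies*

$$f(\hat\pi)\le(1+\varepsilon)f(\pi)\quad\text{for every dynamically }(\sigma,\Delta)\text{-robust }\pi .$$

The *price of robustness* is the worst ratio between the cost of the robust timetable and the cost of an optimal undisturbed one [6]. On any class of instances, the price of the algorithm of Theorem 2 is therefore at most $1+\varepsilon$ times the best price attainable with the limit $\Delta$.

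We scale time so that $\alpha=1$. Our algorithms treat the first modification of an activity as a permanent delay of $1$ and ignore its later modifications. Hence we may assume $\sigma\le|A|\le n^2$. In particular, the theorems cover sequences of unbounded length, with $\kappa=O(\log^4n)$.

## 3 A general approach

For a directed path $P$, let $|P|$ be its number of activities and $s(P)$ its total slack. Paths without activities are allowed. Let $s(u,v)$ be the least slack of a path from $u$ to $v$, or $\infty$ if there is none. Define

$$h_u(k)=\max\{\min\{k,|P|\}-s(P):P\text{ ends in }u\},\qquad S_k(u)=\{v:s(u,v)<h_u(k)\}.$$

Thus $h_u(k)$ is the largest delay that $k$ modifications can cause at $u$, and $S_k(u)$ is the set of events reached by this delay. We write $[y]_+=\max\{y,0\}$, and $[a\in D]$ for the indicator of $a\in D$.

### 3.1 The planning algorithm

Let $\mathrm{len}_k(u',u)$ be the largest $L$-length of a path from $u'$ to $u$ with at least $k$ activities. These numbers do not depend on $\pi$ and can be computed by dynamic programming. For every $1\le k\le\sigma$ and all $u',u$ joined by such a path, consider the constraint

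$$\sum_{v\text{ reachable from }u}\big[k+\mathrm{len}_k(u',u)+\mathrm{len}_0(u,v)-\pi_v+\pi_{u'}\big]_+\le\begin{cases}k^2\Delta&\text{(limited-events)},\\ k\Delta&\text{(limited-delay)}.\end{cases}\tag{1}$$

With one auxiliary variable per term, minimizing $f$ over the timetables that satisfy (1) is a linear program of polynomial size. It is feasible, since slack $1$ on all activities makes every term zero.

**Lemma 1.** *Every statically $(\sigma,\Delta)$-robust timetable satisfies (1). If $\pi$ satisfies (1), then for all $u$ and $k\le\sigma$ the sets $S_k(u)$ of the timetable $(1+\varepsilon)\pi$ have size at most $2k\Delta/\varepsilon$ for limited-events, and at most $2\Delta/\varepsilon$ for limited-delay.*

*Proof.* Let $P$ attain $\mathrm{len}_k(u',u)$. The term of $v$ equals $[k-s(P)-s(u,v)]_+$, which is at most $k$. If $k$ activities of $P$ are delayed, this term is a lower bound on $x_v-\pi_v$ for every disposition timetable $x$. For limited-delay, the terms therefore sum to at most $k\Delta$. For limited-events, at most $k\Delta$ of them are positive. This proves the first claim.

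For the second, mark the quantities of $(1+\varepsilon)\pi$ by primes, so that $s'\ge(1+\varepsilon)s$. Suppose $S'_k(u)\neq\emptyset$. Let a path $P$ from $u'$ attain $h'_u(k)$, and put $c=\min\{k,|P|\}\ge1$. Every $v\in S'_k(u)$ has $s(P)+s(u,v)<c/(1+\varepsilon)$. Its term in the constraint for $(c,u',u)$ is thus at least $\varepsilon c/2$, and the bounds follow. □

It remains to recover a timetable whose sets $S_k(u)$ are small.

### 3.2 Anticipating delays

Fix a timetable $\pi$. Let $a_1,a_2,\dots$ be the distinct delayed activities in order of appearance, and let $D_t=\{a_1,\dots,a_t\}$. The *head* of $(u,v)$ is $v$. We construct online vectors $0=z^0\le z^1\le\cdots$ with

$$z^t_v\ge z^t_u+[a\in D_t]-(1+\varepsilon)s_a\qquad\text{for all }a=(u,v).\tag{2}$$

Then $x^t=(1+\varepsilon)\pi+z^t$ is a disposition timetable for $(1+\varepsilon)\pi$. Put

$$\gamma=\frac1{\lceil8/\varepsilon\rceil},\quad\lambda=1+6\gamma,\quad H=\lfloor\log\sigma\rfloor+1,\quad\delta=\frac\gamma H,\quad\Lambda=2\lceil\log n\rceil+2 .$$

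*Remark 1.* If $\sigma<4/\gamma$, we use CPM. That is, $z^t_v$ is the maximum of $|P\cap D_t|-(1+\varepsilon)s(P)$ over the paths $P$ ending in $v$. This value is at most $h_v(\sigma)$ and grows by at most $1$ per step. If it is positive, then $v\in S_\sigma(p)$ for the head $p$ of the last delayed activity on $P$. So at most $\sigma\max_u|S_\sigma(u)|$ events ever move, which suffices for Theorems 3 and 5 below. In the construction we therefore assume $\sigma\ge4/\gamma$.

A *scale* is a power of two $k$ with $1\le k\le\gamma\sigma/4$. The largest scale $K$ satisfies $\sigma<8K/\gamma$. For a scale $k$ put

$$\bar k=\min\{\sigma,8k/\gamma\},\qquad R_k=\gamma k/6,$$

and let $w_k$ be the largest power of two not exceeding $\max\{1,\gamma^2k/(8\Lambda)\}$. Then

$$\bar K=\sigma,\qquad w_1=1,\qquad k<16\Lambda w_k/\gamma^2.\tag{3}$$

The effect of about $k$ imaginary delays before $u$ is described by

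$$\eta_k(u)=\max\{(1+2\gamma)c-\lambda s(P)\},\qquad\varphi_k(u,v)=\eta_k(u)-\lambda s(u,v).$$

The maximum is over all paths $P$ ending in $u$ and all integers $c$ with $k\le c\le\min\{4k,|P|\}$. It is $-\infty$ if there are none. An imaginary delay counts $1+2\gamma$, slightly more than a real one will.

We can afford imaginary delays only at a few events. Divide the sequence $a_1,a_2,\dots$ into windows of $w_k$ activities. When a window is complete, we choose the head of one of its activities as a *seed of scale $k$*. Different choices count as different seeds, even if the event is the same. A seed is *mature at time $t$* if it was chosen by time $t-w_k$, or if $w_k=1$ and it was chosen by time $t$.

**Lemma 2.** *The seeds can be chosen online, deterministically and in polynomial time, so that the following holds. For every scale $k$, time $t$, event $v$ and set $B\subseteq D_t$ with $|B|\ge\gamma^2k/8$, some seed $u$ of scale $k$ that is mature at time $t$ satisfies*

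$$\varphi_k(u,v)\ge\min_{b\in B}\varphi_k(\mathrm{head}(b),v).$$

*Proof.* If $w_k=1$, every head of a delayed activity is a mature seed. Let $w_k>1$. Say that $u$ *serves* the pair $(u',v)\in V^2$ if $\varphi_k(u,v)\ge\varphi_k(u',v)$. Every pair starts with weight $1$.

At the end of a window, let $r$ be the fraction of its activities whose heads serve a given pair. The weight of the pair becomes $0$ if the chosen seed serves it, and is multiplied by $1+r$ otherwise. For a uniformly random activity of the window, the expected factor is $(1-r)(1+r)\le1$. We choose the seed that minimizes the new total weight. The total weight thus stays at most $n^2$.

Let $u'$ be a head attaining the minimum in the statement. All heads of activities in $B$ serve $(u',v)$, and $|B|\ge w_k\Lambda$. The windows of the mature seeds omit fewer than $2w_k$ activities of $D_t$, so they contain more than $2w_k\log n$ activities of $B$. Since $1+r\ge2^r$ on $[0,1]$, the weight of $(u',v)$ would have exceeded $n^2$ if no mature seed served it. □

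We now define the values that the recovery algorithms announce. Let $\rho_k:V\to[0,R_k]$ be functions to be chosen later. The *margin* of $a=(u,v)$ at scale $k$ is

$$m_k(a)=2s_a+\rho_k(u)-\rho_k(v).$$

**Definition 3.** *A* state at time $t$ *consists of* clocks *$\tau_0=t$ and $\tau_1,\dots,\tau_H\in\{0,\dots,t\}$, and of a* penalty *in $[0,\infty]$ for each seed chosen so far. Mature seeds have penalty $0$.*

*A* witness *for $v$ consists of a seed $u$ of some scale $k$, a path $Q$ from $u$ to $v$, and labels $j(a)\in\{0,\dots,H\}$ that do not increase along $Q$. Its* value *is $\eta_k(u)+\sum_{a\in Q}g_{k,j(a)}(a)$ minus the penalty of the seed, where*

$$g_{k,j}(a)=(1+j\delta)[a\in D_{\tau_j}]-(1+8\gamma)s_a+j\delta\,m_k(a).$$

*Let $Z(v)$ be the maximum of $0$ and the values of all witnesses for $v$. A witness for $v$ is* critical *if its value is positive and equals $Z(v)$.*

A high label may miss recent delays, but it reserves more margin for them. The function $Z$ can be computed by dynamic programming over events, scales and last labels. It does not decrease when clocks advance, penalties fall or seeds are added.

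**Lemma 3.** *In every state at time $t$, the function $Z$ satisfies (2).*

*Proof.* Let $a=(u,v)$ and recall that $8\gamma\le\varepsilon$. If $Z(u)>0$, append $a$ with label $0$ to a critical witness for $u$. If $Z(u)=0$ and $a\notin D_t$, there is nothing to show. If $Z(u)=0$ and $a\in D_t$, then $v$ is a mature seed of scale $1$, and $Z(v)\ge\eta_1(v)\ge1-\lambda s_a$. □

### 3.3 Critical witnesses are local

Fix a state at time $t$, and call the activities of $D_t$ *delayed*. Let $e_j(a)$ be $g_{k,j}(a)$ without the terms in $\rho_k$, that is,

$$e_j(a)=(1+j\delta)[a\in D_{\tau_j}]-(1+8\gamma-2j\delta)s_a .$$

It does not depend on the scale, and

$$e_j(a)\le(1+\gamma)[a\in D_t]-\lambda s_a,\qquad e_H(a)\ge-\lambda s_a.\tag{4}$$

For $i=1,\dots,H$, the activities of a witness with label at least $i$ form a prefix of its path, ending in some event $p_i$. The terms in $\rho_k$ sum to $\delta\sum_i(\rho_k(u)-\rho_k(p_i))$. Hence

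$$\Big|\sum_{a\in Q}g_{k,j(a)}(a)-\sum_{a\in Q}e_{j(a)}(a)\Big|\le\gamma R_k.\tag{5}$$

**Lemma 4.** *The path of a critical witness of scale $k<K$ contains at most $\gamma k$ delayed activities.*

*Proof.* Suppose not. Let $u$ be the seed and $Q$ the path, and let $(P,c)$ attain $\eta_k(u)$. Put $\ell=\lfloor\gamma k\rfloor+1\le k$. Let $b_1,\dots,b_\ell$ be the first delayed activities of $Q$, and let $Q'$ be the prefix ending in the head $p$ of $b_\ell$.

Put $k'=k$ if $c\le2k$, and $k'=2k$ otherwise. Then $k'$ is a scale, and $k'\le c+i\le4k'$ for $1\le i\le\ell$. Extend $P$ along $Q$ up to the head of $b_i$, and count $b_1,\dots,b_i$ as imaginary delays. For $i\ge(1-\gamma/4)\ell$ this gives

$$\varphi_{k'}(\mathrm{head}(b_i),p)\ge\eta_k(u)+(1+2\gamma)i-\lambda s(Q')\ge\eta_k(u)+\left(1+\tfrac32\gamma\right)\ell-\lambda s(Q').$$

There are more than $\gamma\ell/4>\gamma^2k'/8$ such indices. By Lemma 2, a mature seed $u'$ of scale $k'$ satisfies the same lower bound on $\varphi_{k'}(u',p)$.

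Form a new witness with seed $u'$. It follows a path of least slack to $p$ with label $H$, and then the rest of $Q$ with the old labels. By (4) and (5), its value exceeds the old one by at least

$$\left(1+\tfrac32\gamma\right)\ell-(1+\gamma)\ell-\gamma(R_k+R_{k'})\ge\tfrac\gamma2(\ell-\gamma k)>0 .$$

This contradicts criticality. □

**Lemma 5.** *Consider a critical witness for $v$ of scale $k$. Let $p$ be an event on its path that is followed by at most $\gamma k$ delayed activities of the path. Then the value of the witness plus the penalty of its seed is at most*

$$\lambda\big(h_p(\bar k)-s(p,v)\big)-\gamma k .$$

*In particular, $s(p,v)+R_k\le h_p(\bar k)$, and so $v\in S_{\bar k}(p)$.*

*Proof.* Define $Q$, $P$ and $c$ as before. Let $q$ be $c$ plus the number of delayed activities of $Q$ before $p$. If $k<K$, Lemma 4 gives $q\le5k\le\bar k$. If $k=K$, then $q\le4K+\sigma\le(1+\gamma)\bar k$. In both cases $q'=\min\{q,\bar k\}$ satisfies $k\le q'$ and $q\le(1+\gamma)q'$.

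Put $S=s(P)+s(Q)$. By (4) and (5), the value plus the penalty is at most

$$(1+2\gamma)q+(1+\gamma)\gamma k+\gamma R_k-\lambda S\le(1+5\gamma)q'-\lambda S\le\lambda(q'-S)-\gamma k,$$

where we used $\gamma\le1/8$. The path $P$, extended along $Q$ to $p$, has at least $q'$ activities. Hence $q'-S\le h_p(\bar k)-s(p,v)$. The last claim follows because the value is positive and $\gamma k/\lambda\ge R_k$. □

Taking $p=v$ shows that

$$Z(v)\le(1+\varepsilon)h_v(\sigma).\tag{6}$$

So no event is postponed much beyond the worst delay it could suffer under $\pi$.

For the analysis, let $T$ be the set of events that lie in $S_\sigma(\mathrm{head}(a_i))$ for more than $\gamma K$ indices $i$ of the whole sequence. Double counting gives

$$|T|\le\frac{\sigma}{\gamma K}\max_u|S_\sigma(u)|\le\frac8{\gamma^2}\max_u|S_\sigma(u)|.\tag{7}$$

**Corollary 1.** *Consider a critical witness for $v$ of scale $k$. If its path has at most $\gamma k$ delayed activities, then $v\in S_{\bar k}(p)$ for every event $p$ of the path. Otherwise $k=K$ and $v\in T$.*

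*Proof.* The first claim is Lemma 5. In the second case $k=K$ by Lemma 4, and Lemma 5 applies to the heads of the last $\lfloor\gamma K\rfloor+1$ delayed activities. □

## 4 Stepwise recovery with number of events as limitation

In this section, $\Gamma$ is a positive integer such that $|S_k(u)|\le k\Gamma$ for all $u$ and all $1\le k\le\sigma$.

### 4.1 The choice of the margins

For a scale $k$, put $N_k=\bar k\Gamma$ and

$$\rho_k(u)=\frac1{N_k}\max_{W\subseteq V,\ |W|\le N_k}\ \sum_{y\in W}[R_k-s(u,y)]_+ .$$

This value lies in $[0,R_k]$ and is found by sorting. For $a=(u,v)$ we have $s(u,y)\le s_a+s(v,y)$, and hence $\rho_k(u)\ge\rho_k(v)-s_a$. Therefore $m_k(a)\ge s_a\ge0$.

Let $X_k(p,r)$ be the set of events $v$ that satisfy $s(p,v)+R_k\le h_p(\bar k)$ and can be reached from $p$ by a path of total margin at most $r$. The next lemma shows that these sets grow at most linearly in $r$, as on a linear graph with uniform slack.

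**Lemma 6.** $|X_k(p,r)|\le1+96\,\Gamma r/\gamma^2$ *for all $r\ge0$.*

*Proof.* Write $X$, $N$, $R$ and $\rho$ for $X_k(p,r)$, $N_k$, $R_k$ and $\rho_k$. As $N/R\le48\Gamma/\gamma^2$, it suffices to prove $|X|\le1+2Nr/R$. For $r\ge R/2$ this follows from $X\subseteq S_{\bar k}(p)$.

Let $r<R/2$ and $X\ne\emptyset$. Then $h_p(\bar k)\ge R$, so at most $N$ events $y$ have $s(p,y)<R$. Consequently $N\rho(p)=\sum_{y\in V}[R-s(p,y)]_+$.

Let $v$ be the last event of $X$ in a topological order, and let $W$ attain $\rho(v)$ using only positive terms. All events of $W$ are reachable from $v$, so $W$ is disjoint from $X\setminus\{v\}$. Every $y\in X$ has $s(p,y)\le r<R/2$. Summing over $W$ and over $X\setminus\{v\}$ gives

$$N\rho(p)\ge N\rho(v)-Ns(p,v)+(|X|-1)R/2 .$$

Every path from $p$ to $v$ has margin at least $s(p,v)+\rho(p)-\rho(v)$. Hence $r\ge(|X|-1)R/(2N)$. □

### 4.2 The recovery algorithm

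Every event $v$ keeps its own clocks $\tau_0(v),\dots,\tau_H(v)$, initially $0$. For $v$, a seed of scale $k$ with $w_k=2^j$ has penalty $0$ if it was chosen by time $\tau_j(v)$, and penalty $\infty$ otherwise. The announced value $z_v$ is $Z(v)$, computed with the clocks and penalties of $v$. Initially there are no seeds, so $z=0$.

The clocks are advanced by *sweeps*, which visit the events in a fixed reverse topological order. Put $M=2000\,\Gamma(H^3+\Lambda)/\gamma^5$.

> **ALGORITHM** $\mathsf{Sweep}$
>
> **INPUT:** the delayed activity $a_t$.
>
> 1. Choose the seeds due at time $t$, as in Lemma 2.
> 2. For $j=0,1,\dots,H-1$, in this order:
>    - If $2^j$ divides $t$, start a sweep of *level* $j$ with *stamp* $t$.
>    - Continue the unfinished sweep of level $j$, if there is one. A visit to $v$ sets $\tau_j(v)$ to the stamp and recomputes $z_v$.
>    - If $2^j$ divides $t+1$, run the sweep to its end. Otherwise pause it once it has changed $M$ values in this step.
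> 3. Output $z^t=z$.

A sweep of level $j$ with stamp $t_0$ is complete after step $t_0+2^j-1$, and level $0$ is treated first. Therefore, after any visit in step $t$, the visited event holds a state at time $t$, and its clocks satisfy

$$t-\tau_i<2^{i+1}\qquad(0\le i\le H).\tag{8}$$

**Lemma 7.** *A sweep of level $j$ changes at most $2^jM$ values in total.*

*Proof.* Let $t_0$ be the stamp. Let $B$ be the set of activities $a_i$ with $t_0-2^{j+2}<i<t_0+2^j$, so that $|B|\le5\cdot2^j$. Suppose the visit to $v$ in step $t$ increases $z_v$. Take a critical witness for $v$ in the new state, with seed $u$, scale $k$ and path $Q$.

*Case 1: the visit removed the penalty of the seed.* Then $w_k=2^j$, and $u$ is the seed of scale $k$ chosen at time $t_0$. By Corollary 1, either $v\in S_{\bar k}(u)$, or $k=K$ and $v\in T$. By (3), the scales with $w_k=2^j$ sum to less than $32\Lambda2^j/\gamma^2$. So the first alternative holds for at most

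$$256\,\Lambda2^j\Gamma/\gamma^3\tag{9}$$

events. The second alternative requires $K<16\Lambda2^j/\gamma^2$.

*Case 2: the seed already had penalty $0$.* Let $Q'$ be the suffix of $Q$ with labels at most $j$. Relabel all of $Q'$ by $j+1$. The resulting witness has the same value before and after the visit, so its value is smaller than that of the critical witness.

Let $o$ be the number of activities of $Q'$ in $D_{\tau_{j+1}}$, and let $c$ be the number in $D_t\setminus D_{\tau_{j+1}}$. By (8), the latter activities belong to $B$. Margins are nonnegative, so comparing the two values gives

$$(1+j\delta)(c+o)+j\delta\,m_k(Q')>(1+(j+1)\delta)\,o+(j+1)\delta\,m_k(Q').$$

Since $(j+1)\delta\le1$, it follows that $c\ge1$ and

$$c+o+m_k(Q')<2c/\delta.\tag{10}$$

If $c+o>\gamma k$, then $k=K$ and $v\in T$ by Corollary 1. By (10) and $c\le|B|$, this requires $K<10H2^j/\gamma^2$.

If $c+o\le\gamma k$, let $2^i\le c<2^{i+1}$. By Lemma 5 and (10), we have $v\in X_k(\mathrm{head}(b),2^{i+2}/\delta)$ for at least $2^i$ activities $b\in B$. By Lemma 6, each such set has at most $385\cdot2^iH\Gamma/\gamma^3$ elements. There are at most $H$ choices each for $k$ and $i$. Double counting bounds the number of these events $v$ by

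$$H^2|B|\cdot385H\Gamma/\gamma^3\le1925\,H^32^j\Gamma/\gamma^3.\tag{11}$$

Finally, the set $T$ was needed only when $K<16(\Lambda+H)2^j/\gamma^2$. In that case, (7) and $\sigma<8K/\gamma$ give

$$|T|\le64K\Gamma/\gamma^3\le1024(\Lambda+H)2^j\Gamma/\gamma^5.\tag{12}$$

As $\gamma\le1/8$, the sum of (9), (11) and (12) is at most $2^jM$. □

**Theorem 3.** *Let $\Gamma$ be a positive integer with $|S_k(u)|\le k\Gamma$ for all $u$ and $k\le\sigma$. Then $(1+\varepsilon)\pi$ can be recovered online from $\sigma$ modifications with*

$$O\big(\varepsilon^{-5}\,\Gamma\,(\log^4\sigma+\log\sigma\log n)\big)$$

*changed events per step. The algorithm is deterministic and polynomial. It only postpones events, each event $v$ by at most $(1+\varepsilon)h_v(\sigma)$ in total.*

*Proof.* Clocks only advance, so $z^t\ge z^{t-1}$. The bound on the postponement is (6).

Let $a=(u,v)$. Every sweep visits $v$ before $u$, so each clock of $v$ is at least the corresponding clock of $u$. Hence $z^t_v$ is at least the value $Z(v)$ in the state of $u$. Lemma 3, applied to that state, gives (2).

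Before its last step, a sweep changes at most $M$ values per step. If a sweep of level $j$ is unfinished at the beginning of its last step, it has already changed $(2^j-1)M$ values. By Lemma 7, at most $M$ remain. So each step changes at most $HM$ events. □

### 4.3 Two losses that cannot be avoided

Theorem 1 stretches the timetable and enlarges the limit. Both are needed. The proof of (b) adapts the density argument used in lower bounds for list labeling (see [4]).

**Theorem 4.** *For limited-events and every $\sigma\ge2$, the following hold.*

*(a) Some statically $(\sigma,3)$-robust timetable on a tree is not dynamically $(\sigma,\sigma-1)$-robust.*

*(b) There is a statically $(\sigma,100)$-robust timetable $\pi$ on a linear graph such that, for $0\le\varepsilon\le1$, dynamic $(\sigma,\Delta)$-robustness of $(1+\varepsilon)\pi$ requires $\Delta=\Omega(\log\sigma)$.*

*Proof.* On a path with uniform slack $s$, a maximal run of $r$ late events under CPM needs more than $rs$ delays. So $k$ delays affect at most $k/s$ events of the path.

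(a) Take a path of $\sigma-1$ activities with slack $1/2$. Join its last event to the centers of $\sigma^2$ out-stars by activities with slack $\sigma/2$. Each star has $\sigma$ events and no slack.

A center is late only if the whole path and the activity into that center are delayed, which takes $\sigma$ delays. Outside that one star, $k$ delays affect at most $2k$ events. This proves static robustness. Now delay the whole path. With the limit $\sigma-1$, some star is still untouched. Delaying the activity into its center forces $\sigma$ changes.

(b) Take $\sigma$ activities with $L_a=s_a=1/100$. Suppose that $(1+\varepsilon)\pi$ can be recovered with limit $\Delta$, where $\sigma\ge24\Delta\,6^\Delta$. The *density* of a subpath is its average slack for the current timetable and the current durations. Initially it is at most $3/100$. Put $\theta=1/(12\Delta)$.

In round $i=1,\dots,\Delta$ we have a subpath $I$ with $\ell\ge24\Delta$ activities and density at most $\mu$. We produce one with at least $\ell/6$ activities and density at most $\mu-\theta$. If $I$ already contains one, we take it.

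Otherwise, split $I$ into five parts of at least $\ell/6$ activities each. In the middle part, delay $q=\lfloor\ell/(6\Delta)\rfloor\ge\theta\ell$ activities whose positions are congruent to $i$ modulo $\Delta$. None of them was delayed before. At most $\ell/6$ events move, so the second and the fourth part each contain an event that does not move.

Let $J$ be the subpath between these two events. Before the round, both pieces of $I\setminus J$ had density above $\mu-\theta$. So the slack of $J$ was at most $(\mu-\theta)|J|+\theta\ell$. It has now dropped by $q$, and $J$ is the required subpath.

After $\Delta$ rounds the density is at most $3/100-1/12<0$, a contradiction. □

## 5 Stepwise recovery with sum of delays as limitation

For the second limitation, small changes are cheap. We need no sweeps, and it suffices to introduce each seed gradually.

**Theorem 5.** *Let $|S_\sigma(u)|\le\Theta$ for all $u$. Then $(1+\varepsilon)\pi$ can be recovered online from $\sigma$ modifications with*

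$$\|x^t-x^{t-1}\|_1=O(\varepsilon^{-5}\,\Theta\log\sigma\log n)$$

*in every step. The algorithm is deterministic and polynomial. It only postpones events, each event $v$ by at most $(1+\varepsilon)h_v(\sigma)$ in total.*

*Proof.* Take $\rho_k=0$. All events share one state. At time $t$ all clocks equal $t$, and a seed of scale $k$ chosen at time $t_0$ has penalty

$$2\bar k\,\big[1-(t-t_0+1)/w_k\big]_+ .$$

Mature seeds have penalty $0$, so this is a state at time $t$. Put $z^t=Z$. Then $z^t\ge z^{t-1}$. Lemma 3 gives (2), and (6) bounds the postponement. In step $t$, only the latest seed $u_k$ of each scale $k$ can be new or have its penalty reduced.

Suppose $z^t_v>z^{t-1}_v$, and take a critical witness for $v$ at time $t$, of scale $k$. If its seed is new, its value is at most $2\bar k/w_k$, because value plus penalty is at most $\lambda\bar k\le2\bar k$ by Lemma 5. Otherwise it was a witness at time $t-1$. Its value can then have grown only by at most $1+\gamma$ if its path contains $a_t$, and by at most $2\bar k/w_k$ if its seed is $u_k$. In all cases, (3) gives

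$$z^t_v-z^{t-1}_v\le2+2\bar k/w_k\le2+256\Lambda/\gamma^3 .$$

Moreover, the path contains the head of $a_t$ or starts in $u_k$. By Corollary 1, $v$ lies in $T$ or in one of at most $H+1$ sets $S_\sigma(\cdot)$ determined by the step. By (7), at most $(H+1+8/\gamma^2)\Theta$ events change. The product of the two bounds is $O(\Theta H\Lambda/\gamma^5)$. □

We can now prove the main results for both limitations.

*Proof of Theorems 1 and 2.* Let $\pi$ satisfy (1). Apply Lemma 1 with $\varepsilon/2$. The timetable $(1+\varepsilon/2)\pi$ then satisfies the hypothesis of Theorem 3 with $\Gamma=\lceil4\Delta/\varepsilon\rceil$, or that of Theorem 5 with $\Theta=4\Delta/\varepsilon$.

Apply the respective theorem with $\varepsilon'=\varepsilon/(2+\varepsilon)\ge\varepsilon/3$. Since $(1+\varepsilon')(1+\varepsilon/2)=1+\varepsilon$ and $\log\sigma\le2\log n$, we obtain a recovery algorithm for $(1+\varepsilon)\pi$ with limit $O(\varepsilon^{-6}\kappa\Delta)$.

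Every statically $(\sigma,\Delta)$-robust timetable satisfies (1), which proves Theorem 1. For Theorem 2, let $\pi^*$ minimize $f$ subject to (1), and put $\hat\pi=(1+\varepsilon)\pi^*$. Every dynamically $(\sigma,\Delta)$-robust $\pi$ satisfies (1) as well. Hence $f(\hat\pi)=(1+\varepsilon)f(\pi^*)\le(1+\varepsilon)f(\pi)$. □

## 6 Conclusions

For timetables on acyclic networks with a common delay bound and a stepwise limit, dynamic recoverable robustness reduces to a static condition. The reduction loses a factor $1+\varepsilon$ in the cost and a polylogarithmic factor in the limit. Up to these losses, a recovery algorithm gains nothing from knowing the future, from saving unused budget for later steps, or from taking back a postponement. The planner only has to guard against delays that accumulate along a single path, and a linear program does this.

We have not optimized the constants or the powers of $1/\varepsilon$. For limited-events and fixed $\varepsilon$, the loss in Theorem 1 lies between $\Omega(\log\sigma)$ and $O(\log^3\sigma\log n)$, and its exact order remains open. Theorem 4 concerns only the comparison with static robustness, so a better guarantee in Theorem 2 may be possible. We also leave open whether similar results hold for delay bounds that depend on the activity, or for periodic timetables.

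## References

1. N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 39(2):361–370, 2009.
2. M. A. Bender, M. Farach-Colton, S. P. Fekete, J. T. Fineman, and S. Gilbert. Reallocation problems in scheduling. arXiv:1305.6555, 2013.
3. J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4):301–358, 1980.
4. J. Bulánek, M. Koucký, and M. Saks. Tight lower bounds for the online labeling problem. *SIAM Journal on Computing*, 44(6):1765–1797, 2015.
5. S. Cicerone, G. D'Angelo, G. Di Stefano, D. Frigioni, and A. Navarra. Recoverable robust timetabling for single delay: Complexity and polynomial algorithms for special cases. *Journal of Combinatorial Optimization*, 18(3):229–257, 2009.
6. S. Cicerone, G. Di Stefano, M. Schachtebeck, and A. Schöbel. Dynamic algorithms for recoverable robustness problems. In *Proc. of ATMOS*, 2008.
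7. S. Cicerone, G. Di Stefano, M. Schachtebeck, and A. Schöbel. Multi-stage recovery robustness for optimization problems: A new concept for planning under disturbances. *Information Sciences*, 190:107–126, 2012.
8. G. D'Angelo, G. Di Stefano, A. Navarra, and C. M. Pinotti. Recoverable robust timetables: An algorithmic approach on trees. *IEEE Transactions on Computers*, 60(3):433–446, 2011.
9. G. Even, J. Naor, S. Rao, and B. Schieber. Fast approximate graph partitioning algorithms. *SIAM Journal on Computing*, 28(6):2187–2214, 1999.
10. M. Goerigk, S. Lendl, and L. Wulf. On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011, 2022.
11. C. Grüne. The complexity classes of Hamming distance recoverable robust problems. arXiv:2209.06939, 2022.
12. A. Itai, A. G. Konheim, and M. Rodeh. A sparse table implementation of priority queues. In *Proc. of ICALP*, volume 115 of *LNCS*, pages 417–431, 1981.
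13. C. Liebchen, M. Lübbecke, R. Möhring, and S. Stiller. The concept of recoverable robustness, linear programming recovery, and railway applications. In *Robust and Online Large-Scale Optimization*, volume 5868 of *LNCS*, pages 1–27, 2009.
14. M. H. Overmars and J. van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. *Information Processing Letters*, 12(4):168–173, 1981.
15. D. E. Willard. A density control algorithm for doing insertions and deletions in a sequentially ordered file in a good worst-case time. *Information and Computation*, 97(2):150–204, 1992.
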